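\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\lead}{\textsc{LEAD}\xspace}
\newcommand{\IF}{\textsc{IF2}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\WR}{\mathsf{WR}}
\newcommand{\TL}{T_{\mathrm{LLM}}}
\newcommand{\panel}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{#1}}\end{center}}

\title{Beyond Fixed Budgets: A Short Regret Proof for\\ Dueling Bandits with LLM Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\lead \citep{xia} combines the advice of a Large Language Model (LLM) with the dueling bandit algorithm Interleaved Filter~2 (\IF). Its main theorem promises near-optimal strong regret under any advice, and small weak regret once the advice contains the best arm. This paper looks for an elementary proof. We first find that the theorem is false for the algorithm as printed: on a four-arm instance, one bad recommendation causes linear regret. We therefore reschedule \lead, chiefly by letting its comparison budgets double. For the rescheduled algorithm we prove every claimed bound, under the original assumptions and without hidden logarithms. With $K$ arms, horizon $T$ and gap $\epsilon$ between the top two arms, the strong regret is $O(K\log T/\epsilon)$. If the advice is good from time $\TL$ on, the weak regret is at most $2\TL+6/\epsilon+1$. The proof consists of one lemma and one geometric sum, and its only imported estimate is Hoeffding's inequality.
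\end{abstract}

\section{Introduction}

In the Dueling Bandit (DB) problem \citep{yue}, a learner searches for the best of $K$ arms through noisy pairwise comparisons. \citet{xia} observed that an LLM often brings the best arm into play quickly, but cannot be relied on to settle on it. Their algorithm \lead alternates between testing the LLM's suggestions and running \IF. Their main result (Theorem~4.2 there) says that this combination profits from good advice and survives bad advice.

Their argument imports three results of \citet{yue}: a bound on the length of a match, a bound on the expected number of matches, and the regret theorem for \IF. The last two rest on a comparison with an auxiliary random walk. The argument then tracks error events at two confidence levels. This suggests a question:
\begin{center}
\textit{Can the guarantees of \lead be proved directly, with no prior theory of \IF?}
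\end{center}
Our answer has two parts.

\noindent\textbf{A necessary correction.} The printed algorithm does not satisfy the printed bounds (Theorem~\ref{thm:false}), so one of the two must change. We keep the bounds and make the changes to the algorithm listed in Section~\ref{sec:design}. We also give a weaker bound that holds with the original budgets (Theorem~\ref{thm:fixed}).

\noindent\textbf{A short proof of the full bounds.} We follow a single quantity, the largest gap among the surviving arms. After $s$ duels of \IF it is $O(\sqrt{K\log T/s})$ in root mean square (Lemma~\ref{lem}). Since the LLM chooses among the survivors, this bounds the cost of its duels as well as those of \IF. The low-confidence tests need no analysis, and a potential that contracts by a factor $3/4$ replaces the random walk. The resulting weak regret bound is stronger than the one claimed: its additive term depends on neither $K$ nor $T$ (Theorem~\ref{thm:main}).

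\section{Preliminaries}\label{sec:pre}

This section fixes the model and states the claim to be proved. Logarithms are natural and $K,T\ge2$.

\noindent\textbf{Dueling bandits.} At each time $t\le T$ the learner picks two arms, possibly equal. Arm $i$ wins a duel against arm $j$ with probability $1/2+\epsilon_{ij}$, independently of the past, where $\epsilon_{ij}=-\epsilon_{ji}\in(-1/2,1/2)$. Like \citet{xia}, we assume a total order, strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). That is, under a numbering unknown to the learner, $\epsilon_{ij}>0$ for $i<j$, and
\[
\max\{\epsilon_{ij},\epsilon_{jk}\}\le\epsilon_{ik}\le\epsilon_{ij}+\epsilon_{jk}\qquad(i<j<k).
\]
The \emph{gap} of arm $i$ is $\Delta_i=\epsilon_{1i}$, and $\epsilon=\Delta_2$. By SST, $0=\Delta_1<\epsilon=\Delta_2\le\dots\le\Delta_K<1/2$. Using this for $b\le a$ and STI for $b>a$ gives
\begin{equation}\label{eq:tri}
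\Delta_b\le\Delta_a+|\epsilon_{ab}|\qquad\text{for all arms }a,b.
\end{equation}

\noindent\textbf{LLM agents.} The learner keeps a set $B$ of candidate arms. An agent is any rule, possibly randomized or adversarial, that maps the past to a pair of arms in $B$. Let $\TL\in[1,\infty]$ be such that every pair requested at a time $t\ge\TL$ contains arm $1$, provided $1\in B$. The learner does not know $\TL$.

\noindent\textbf{Strong and weak regret.} If $(i_t,j_t)$ is the duel at time $t$, then $\SR=\sum_{t\le T}(\Delta_{i_t}+\Delta_{j_t})$ and $\WR=\sum_{t\le T}\min\{\Delta_{i_t},\Delta_{j_t}\}$. The claim of \citet{xia} is
\begin{equation}\label{eq:claim}
\E[\SR]\le\widetilde O\Big(\frac{K\log T}{\epsilon}\Big),\qquad
\E[\WR]\le\min\Big\{\widetilde O\Big(\TL+\frac{K\log K}{\epsilon}\Big),\ \widetilde O\Big(\frac{K\log T}{\epsilon}\Big)\Big\},
\end{equation}
where $\widetilde O$ suppresses powers of $\log T$. We take the implied constants to be absolute. If they could depend on the instance, the factors $K$ and $1/\epsilon$ would say nothing.

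\noindent\textbf{Related works.} Appendix~\ref{app:related} discusses earlier analyses and the origin of the ideas used here.

\section{\lead with Fixed Budgets}\label{sec:printed}

We recall the printed algorithm and locate the difficulty.

\noindent\textbf{The printed schedule.} A cycle of \lead begins with an \emph{opening match} between the two recommended arms. The winner is screened against the other candidates at low confidence and, if it passes, validated at high confidence. A bounded stretch of \IF follows. The opening match stops after $n$ duels if the empirical winning frequency differs from $1/2$ by at least $\sqrt{\log(K^2\log T)/n}$, or if $n$ reaches the budget $16\epsilon^{-2}\log(K\log T)$.

\noindent\textbf{Vulnerability to near ties.} Two poor arms of almost equal strength will usually exhaust this budget, and each of their duels costs a constant. \IF avoids the trap because its incumbent faces all candidates in turn, including the best one. The opening match has no such protection.

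\panel{\textbf{Source of the failure:} A match of length $\epsilon^{-2}$ is affordable only after the poor arms are gone. The printed schedule allows one at the very start.}

Two questions remain.

\noindent\textbf{[Q1]} \textit{Which schedule gives the bounds \eqref{eq:claim}?}

\noindent\textbf{[Q2]} \textit{What can be guaranteed with the original budgets?}

\section{\lead with Doubling Budgets}

We let the budgets grow, so that long matches occur only after \IF has had time to remove the poor arms.

\subsection{Algorithmic Design}\label{sec:design}

Put $L=\log(TK^2)$ and $c_n=2\sqrt{L/n}$. After $n$ duels between two arms, the \emph{lead} of either is its fraction of wins minus $1/2$. An arm \emph{defeats} its opponent if its lead is at least $c_n$. We write $\IF(B,a,\tau)$ for $\tau$ duels of \IF on $B$ with initial incumbent $a$. Appendix~\ref{app:proc} spells out this procedure.

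\panel{\textbf{Algorithm 1: \lead (\IF base) with doubling budgets.}

Start with all arms in $B$. In epoch $k=0,1,2,\dots$, set $\tau=2^k$ and do the following, stopping at time $T$.
\begin{enumerate}
\item \textbf{LLM phase, opening match.} Ask the agent for two arms of $B$ and duel them $\tau$ times. Let $z$ be the one with more wins, breaking ties arbitrarily.
\item \textbf{LLM phase, screening and validation.} With fresh counts, duel $z$ against other arms of $B$ at most $\tau$ times in total, in any order and with any stopping rule. Arms defeated by $z$ may be deleted. If $z$ is defeated, delete it, rename the arm that defeated it $z$, and end this step.
\item \textbf{DB phase.} Run $\IF(B,z,\tau)$ with fresh counts, and keep the survivors as $B$.
\end{enumerate}}

Step~2 accommodates the original screening and validation, cut off at $\tau$ duels. A loss at low confidence is just one possible reason to stop. When one candidate remains, it duels itself until time $T$.

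\noindent\textbf{Changes from the printed algorithm.} (i) The budgets double, and the opening match uses all of its budget. In particular, $\epsilon$ need no longer be known. (ii) Each DB phase starts afresh from the arm delivered by the LLM phase. (iii) The high-confidence radius $c_n$ is twice the printed one. We also settle a choice that the original leaves open: if several arms defeat the incumbent at once, its successor is uniform among them.

\subsection{Theoretical Guarantees}

We first show that a correction is needed, and then answer \textbf{[Q1]} and \textbf{[Q2]}. The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Counterexample]\label{thm:false}
For every $T\ge100$ there are an instance satisfying the assumptions of Section~\ref{sec:pre}, with $K=4$ and $\epsilon=T^{-1/2}$, and an agent with $\TL=2$, for which the printed \lead has $\E[\SR]\ge\E[\WR]\ge T/8$.
\end{theorem}

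On these instances every bound in \eqref{eq:claim} is $\widetilde O(\sqrt T)$, so each of them fails.

\begin{theorem}[Expected Regret]\label{thm:main}
Under the assumptions of Section~\ref{sec:pre}, for every agent, Algorithm~1 satisfies
\[
\E[\SR]\le\frac{CK\log T}{\epsilon},\qquad
\E[\WR]\le\min\Big\{2\TL+\frac6\epsilon+1,\ \frac{CK\log T}{\epsilon}\Big\},
\]
where $C$ is an absolute constant. In particular, \eqref{eq:claim} holds with $O$ in place of $\widetilde O$.
\end{theorem}

\noindent\textbf{Good advice.} The first weak regret bound is independent of the horizon. It makes no use of the freedom in \eqref{eq:claim} to absorb a factor $\log T$.

\noindent\textbf{Arbitrary advice.} The strong regret bound allows $\TL=\infty$, and has the same order as the bound of \citet{yue} for \IF alone. Its proof remains valid if the opening match stops early, or if the DB phase picks any other incumbent in $B$.

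For \textbf{[Q2]}, the printed pseudocode does not fully specify how the phases share their state, so we make the convention explicit.

\begin{theorem}[Fixed Budgets]\label{thm:fixed}
Under the same assumptions, let each cycle consist of an LLM phase of at most $2m$ duels within $B$, followed by the next $m$ duels of a single run of \IF. Suppose the LLM phases keep their own cumulative counts, and affect that run only by ending it, to commit to an arm that has defeated all other arms of $B$. Then $\E[\SR]\le3m+O(K\log T/\epsilon)$.
\end{theorem}

The printed budgets correspond to $m=K\lceil16\epsilon^{-2}\log(K\log T)\rceil$. The extra term $3m$ is then of lower order for a fixed instance as $T\to\infty$. The example of Theorem~\ref{thm:false} shows that it cannot be dropped in general.

\section{Conclusion}

The guarantees claimed for \lead follow from one fact: \IF steadily reduces the largest surviving gap. With doubling budgets, this keeps arbitrary advice cheap. Starting \IF from the recommended arm then turns good advice into weak regret that does not grow with $T$.

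\section{Limitations}

Theorem~\ref{thm:main} concerns the corrected algorithm; by Theorem~\ref{thm:false}, it cannot hold for the printed one. In addition: (i) we do not claim that each of our changes is necessary on its own; (ii) the constant $C$ is large and has not been optimized; (iii) we have run no experiments, and those of \citet{xia} concern their own schedule.

\appendix
\section*{Appendix}

Appendix~\ref{app:related} reviews related work. Appendix~\ref{app:analysis} describes \IF (\ref{app:proc}), proves the lemma (\ref{app:lemma}), and derives the three theorems (\ref{app:proofs}). The proof of Theorem~\ref{thm:main} consists of \ref{app:lemma} and Part~II of \ref{app:proofs}.

\section{Related Works}\label{app:related}

\noindent\textbf{Interleaved Filter.} The architecture of \lead and the target bounds are due to \citet{xia}, and we know of no other analysis of \lead. The closest work to our proof is that of \citet{yue}, from which we take \IF and three ideas. SST and STI tie the length of a match to the gaps of its arms. Better arms are likelier to succeed the incumbent. Pruning removes a constant fraction of the worse arms in expectation. We prove these facts afresh, merge the last two into one potential, and draw a conclusion about all survivors at every time. \citet{suk} avoid ranking arguments by changing the rule for switching incumbents, and obtain gap-free bounds for changing preferences.

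\noindent\textbf{Strong and weak regret without advice.} \citet{saha} obtain optimal strong regret by a short reduction to the regret theorem for Tsallis-INF. Horizon-independent weak regret goes back to \citet{chen}, with later results by \citet{saad} and \citet{wang}. These works study other algorithms. \citet{wang} also give a four-arm instance on which their own policy spends too long on two nearly tied suboptimal arms. Theorem~\ref{thm:false} rests on the same phenomenon.

\noindent\textbf{Growing epochs.} Doubling is a standard device, as is the division into dyadic blocks in Part~I below. In dueling bandits, growing epochs appear in the Doubler algorithm of \citet{ailon}. \citet{du} use the arm identified in one epoch as the reference arm of the next.

\section{Algorithm Details and Analysis}\label{app:analysis}

\subsection{The \IF Procedure}\label{app:proc}

\panel{\textbf{Procedure} $\IF(B,a,\tau)$. The arm $a$ is the \emph{incumbent}, and the other arms of $B$ are \emph{challengers}. Repeat the following, stopping after exactly $\tau$ duels.
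\begin{enumerate}
\item Play a \emph{sweep}: $a$ duels each challenger once. If there is none, $a$ duels itself.
\item After a complete sweep, delete the challengers that $a$ defeats.
\item If some challengers now defeat $a$, delete $a$ and \emph{prune} (delete) every challenger with a negative lead. Choose the new incumbent uniformly among those that defeated $a$, and reset all counts.
\end{enumerate}}

A \emph{round} is the period during which one arm is the incumbent. No arm is the incumbent in two rounds of the same run.

\subsection{A Lemma on the Surviving Arms}\label{app:lemma}

We use the following inequality of \citet{hoeffding}. If $S_j$ are the partial sums of independent centered variables, each confined to an interval of length one, then for $s>0$
\begin{equation}\label{eq:hoef}
\Pr\Big(\max_{j\le n}S_j\ge s\Big)\le e^{-2s^2/n}.
\end{equation}

Draw the randomness of a run in advance. For each possible incumbent $a$ and challenger $b$, take a \emph{tape} $U_0,U_1,\dots$ of independent uniform variables on $[0,1]$. Arm $b$ wins its $n$th duel against $a$ if and only if $U_n<1/2+\epsilon_{ba}$. Among challengers that defeat $a$ in the same sweep, the one with the least $U_0$ succeeds it. The tapes with incumbent $a$ form the \emph{row} of $a$. Within this row, let $X_b(n)$ be the lead of $b$ after $n$ duels. The row is \emph{clean} if
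\begin{equation}\label{eq:clean}
|X_b(n)-\epsilon_{ba}|<c_n/2\qquad\text{for all }b\ne a\text{ and }1\le n\le\tau.
\end{equation}
By \eqref{eq:hoef}, each of these inequalities fails with probability at most $2e^{-2L}=2/(T^2K^4)$.

\begin{lemma}\label{lem}
Run $\IF(B,a,\tau)$ with $1\in B$ and any $a\in B$. There is a random variable $M\ge0$ with $\E[M]\le8K$ such that, whenever all rows are clean:
\begin{enumerate}
\item[(a)] only a better arm can defeat another, and arm $1$ is never deleted;
\item[(b)] for $1\le s\le\tau$, every arm $b$ that survives the first $s$ duels has $\Delta_b^2\le37LM/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Safety.} The first assertion of (a) is immediate from \eqref{eq:clean}, so arm $1$ is never defeated. It is not pruned either: if $b$ defeats the incumbent $a$ at sweep $n$, then SST gives
\[
X_1(n)>\epsilon_{1a}-c_n/2\ge\epsilon_{ba}-c_n/2>X_b(n)-c_n\ge0.
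\]

\textbf{The potential.} Suppose round $r$ starts with $u$ challengers better than its incumbent $a$, and $w$ worse. Put $\Phi_r=2u+w$. If round $r$ is not reached, or the row of an earlier incumbent is not clean, put $\Phi_r=0$ instead. Let $M=\sum_r\Phi_r$. Since $\Phi_1\le2K$, the bound $\E[M]\le8K$ will follow from $\E[\Phi_{r+1}]\le\frac34\E[\Phi_r]$.

Condition on the rows of the earlier incumbents. They determine $\Phi_r$ and the state at the start of round $r$, and they leave the row of $a$ fresh. If $\Phi_r=0$ or $u=0$, then $\Phi_{r+1}=0$. Otherwise, read the infinite tapes of the $u$ better challengers. Let $N$ be the first sweep at which one of them defeats $a$, and let $J$ be that challenger, with ties broken by $U_0$. By the law of large numbers, $N$ is almost surely finite. If $\Phi_{r+1}>0$, then the row of $a$ is clean, so round $r$ ends at sweep $N$ with successor $J$. Now $\Phi_{r+1}$ counts the challengers better than $J$, plus all remaining challengers. Hence in every case
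\begin{equation}\label{eq:pot}
\Phi_{r+1}\le\#\{\text{challengers better than }J\}+u+\#\{\text{challengers $b$ worse than $a$}:X_b(N)\ge0\}.
\end{equation}

Let $p_j=\Pr(J=j)$, and take two challengers $i<j<a$. By SST, $\epsilon_{ia}\ge\epsilon_{ja}$. So if we exchange their tapes, $i$ defeats $a$ no later than $j$ did, and $j$ no earlier than $i$ did. The exchange preserves the measure and maps $\{J=j\}$ into $\{J=i\}$, whence $p_j\le p_i$. Summing over such pairs, the first term of \eqref{eq:pot} has mean
\[
\sum_{i<j}p_j\le\sum_{i<j}\frac{p_i+p_j}{2}=\frac{u-1}{2}.
\]
The tape of a worse challenger $b$ is independent of $N$. For each $n\ge1$ we have $\Pr(X_b(n)<0)\ge\Pr(\mathrm{Bin}(n,\frac12)<n/2)\ge1/4$. The right side of \eqref{eq:pot} therefore has mean at most $u/2+u+3w/4=\frac34\Phi_r$, as required.

\textbf{The gaps.} Let all rows be clean, and let $b\ne1$ survive $s$ duels. Arm $1$ survives too, so none of these is a self-duel. Consider a round $r$ begun during them, with incumbent $a$. Let $n$ be the number of its sweeps completed by duel $s$ without a change of incumbent. If $n\ge1$, each challenger $i$ left after sweep $n$ has $|X_i(n)|<c_n$, and so $|\epsilon_{ai}|<3c_n/2$. The last bound also holds for $i=a$. Apply it to $i=1$ and $i=b$. Then \eqref{eq:tri} gives $\Delta_b<3c_n$, that is, $n\Delta_b^2<36L$. As $\Delta_b^2\le L$, we get $(n+1)\Delta_b^2\le37L$, also when $n=0$. Round $r$ accounts for at most $(n+1)\Phi_r$ of the $s$ duels. Summing over the rounds gives $s\Delta_b^2\le37LM$.
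\end{proof}

\subsection{Proofs of the Guarantees}\label{app:proofs}

\noindent\textbf{Part I: Failure of the Printed Schedule}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Take $(\Delta_1,\dots,\Delta_4)=(0,\,T^{-1/2},\,\frac14,\,\frac14+T^{-2})$ and $\epsilon_{ij}=\Delta_j-\Delta_i$. The arms are totally ordered, SST holds strictly, and STI holds with equality. The agent recommends $(3,4)$ at time $1$ and includes arm $1$ from then on.

The budget of the first opening match exceeds $T$. Its first $T$ outcomes can be coupled with fair coin tosses so that they all agree with probability at least $1-1/T$. Let $S_n$ be the number of heads minus $n/2$, and let $\ell=\log(16\log T)$. For the fair coins, the match stops only when $|S_n|\ge\sqrt{n\ell}$. By \eqref{eq:hoef}, this occurs in a given block $2^j\le n<2^{j+1}$ with probability at most $2e^{-\ell}=1/(8\log T)$. At most $1+\log_2T\le2\log T$ blocks meet $[1,T]$. So with probability at least $3/4-1/T\ge1/2$, all $T$ duels are between arms $3$ and $4$, and then $\WR=T/4$.
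\end{proof}

\noindent\textbf{Part II: Expected Regret with Doubling Budgets}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tau=2^k$ throughout. Epoch $k$ has between $\tau$ and $3\tau$ duels, so it begins at a time $t\ge\tau$. Only epochs with $\tau\le T$ can occur, and their values of $\tau$ sum to at most $2T$.

Give Steps~2 and~3 of each such epoch their own tapes, treating $z$ as the incumbent in Step~2. Call the epoch clean if all its rows are. Some epoch fails to be clean with probability at most $2T\cdot2K^2\cdot2/(T^2K^4)\le2/T$. This event contributes at most $2$ to $\E[\SR]$ and at most $1$ to $\E[\WR]$. As long as the rows are clean, arm $1$ stays in $B$, and in Steps~2 and~3 an incumbent is replaced only by a better arm. This follows from \eqref{eq:clean} for Step~2 and from Lemma~\ref{lem}(a) for Step~3.

Both bounds reduce to the same geometric sum. For $f(x)=\min\{\sqrt x,1/x\}$ and any $x>0$,
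\begin{equation}\label{eq:sum}
\sum_{k\ge0}f(2^kx)\le\frac1{1-2^{-1/2}}+2<6.
\end{equation}

\textbf{Strong regret.} Let $G_k$ be the largest gap in $B$ at the start of epoch $k$. Set $G_k=0$ if that epoch is not reached or an earlier one is not clean. Then $G_k$ is nonincreasing, and it is either $0$ or at least $\epsilon$. Put $A=600KL$. For $k\ge1$, apply Lemma~\ref{lem}(b) to the DB phase of epoch $k-1$, conditionally on everything before that phase. With $s=\tau/2$, it gives
\[
\E[G_k^2]\le\frac A\tau\Pr(G_{k-1}>0).
\]
In particular $\E[G_k^2]\le A/\tau$, which is also true for $k=0$. Markov's inequality then gives $\Pr(G_{k-1}>0)\le2A/(\tau\epsilon^2)$. Since $\E[G_k]\le\E[G_k^2]^{1/2}$ and $G_k\le G_k^2/\epsilon$, we obtain
\[
\tau\,\E[G_k]\le\min\Big\{\sqrt{A\tau},\ \frac{2A^2}{\tau\epsilon^3}\Big\}\le\frac{2A}{\epsilon}\,f\Big(\frac{\tau\epsilon^2}{A}\Big),
\]
again trivially for $k=0$. When all epochs are clean, each duel of epoch $k$ costs at most $2G_k$, whoever chose it. By \eqref{eq:sum},
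\[
\E[\SR]\le2+\sum_k6\tau\,\E[G_k]\le2+72A/\epsilon.
\]
If $K\le T$, then $L\le3\log T$ and this is $O(K\log T/\epsilon)$. If $K>T$, use $\SR\le T<K$. Since $\WR\le\SR$, the same bound holds for weak regret.

\textbf{Weak regret.} We bound the regret incurred on the event that all epochs are clean. An epoch whose recommended pair omits arm $1$ begins at a time $t<\TL$, and it has at most $3\tau\le3t$ duels. All such epochs thus end before time $4\TL$, and together they cost at most $2\TL$.

Any other epoch has a pair $\{1,y\}$, and its opening match costs nothing. Every later duel of the epoch involves the winner of that match or a better arm. So the epoch costs nothing if arm $1$ wins, and at most $2\tau\Delta_y$ otherwise. By \eqref{eq:hoef}, given the past and the pair, $y\ne1$ wins with probability at most $e^{-2\tau\Delta_y^2}$. The expected cost is therefore at most
\[
\max_{y\ne1}\,2\tau\Delta_ye^{-2\tau\Delta_y^2}\le\min\Big\{\sqrt\tau,\ \frac1{\tau\epsilon^3}\Big\}=\frac{f(\tau\epsilon^2)}{\epsilon}.
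\]
Here we used $2\sqrt v\le e^{2v}$ and $2v^2\le e^{2v}$ with $v=\tau\Delta_y^2$, together with $\Delta_y\ge\epsilon$. Summing by \eqref{eq:sum} gives $\E[\WR]\le2\TL+6/\epsilon+1$.
\end{proof}

\noindent\textbf{Part III: Fixed Budgets}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Give the LLM phases one tape for each pair of arms, and apply Lemma~\ref{lem} to the uninterrupted \IF run with $\tau=T$. There are at most $2K^2$ tapes. As in Part~II, the event that one of them violates \eqref{eq:clean} contributes at most $2$ to $\E[\SR]$. Outside this event, any commitment is to arm $1$ and costs nothing.

Let $g(s)$ be the largest surviving gap after $s$ duels of the run. It is nonincreasing and at most $\sqrt{37LM/s}$. It is either $0$ or at least $\epsilon$, so it vanishes for $s>37LM/\epsilon^2$. Hence $\sum_{s=1}^Tg(s)\le74LM/\epsilon$. The first cycle costs at most $3m$. For $j\ge1$, cycle $j+1$, if reached, costs at most
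\[
6m\,g(jm)\le6\sum_{(j-1)m<s\le jm}g(s).
\]
Summing and using $\E[M]\le8K$ gives $\E[\SR]\le3m+O(KL/\epsilon)$. We replace $L$ by $\log T$ as in Part~II.
\end{proof}

\end{document}
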